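# Heterophily in meetings or in the estimator? Likelihood-free estimation of an iterative network formation model

Claude

*Autonomous unpublished manuscript*

**Abstract.** What does a likelihood-free estimator of a network formation game recover when it compares simulated and observed networks link by link? We study the posterior targeted by the EP-ABC estimator of Alvarez, Pinto and Ponczek. We assume many sufficiently large classrooms, weakly dependent links, and tolerances that are selective but keep acceptance rates above an exponentially small level. Suppose that pairs have finitely many types, that friendships of the types on one side of a hyperplane usually dissolve while the others usually survive, and that non-friends usually remain so. Provided the remaining meeting terms stay bounded, the posterior then reports a strong bias in meetings toward existing friends and toward the types whose friendships dissolve, whatever the true meeting technology. Homophily in preferences can thus be reported as heterophily in meetings. Both patterns appear in the original application, where neither survives a change of algorithm. In regular, correctly specified models, pooling links into cells before comparing them restores the fit of cell-level link frequencies at the same acceptance rate.

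## 1 Introduction

A model of network formation can be easy to simulate and very hard to evaluate. In the game of Mele (2017), pairs meet one at a time and revise their relationship, so the probability of moving between two networks is a sum over all intermediate histories. Alvarez, Pinto and Ponczek (2022), henceforth APP, use this game, observed at two dates, to separate homophily in preferences from homophily in meetings. They estimate it by expectation propagation approximate Bayesian computation, or EP-ABC (Barthelmé and Chopin, 2014). For each classroom in turn, they simulate 100,000 follow-up networks and keep the 1% that are closest to the observed one. They compare entire adjacency matrices, so as to retain all identifying information, and justify this by letting the tolerance go to zero.

A fixed acceptance rate is a different regime from a vanishing tolerance. A classroom in their data has about 110 ordered pairs on average, and keeping one draw in a hundred supplies fewer than seven bits of selection. In this paper, we ask what the estimator recovers in that regime, and whether its error can be signed in terms of preferences and meetings.

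The mechanism is simple. If a link has true probability $p$ and simulated probability $q$, the two networks disagree on it with probability $p+q(1-2p)$. This is minimized at $q=0$ or $q=1$, and not at $q=p$. The estimator therefore rewards a model that produces the most likely status of each link with certainty. If friendships between dissimilar students usually dissolve, the model must dissolve all of them. With a limited number of rounds, it can do so only by making those students meet far more often than anyone else.

That positive tolerances bias ABC is well known. Wilkinson (2013) interprets the tolerance as measurement error. Dean et al. (2014) show, for observations of fixed dimension, that the bias is at most of the order of a small tolerance, and they give an example in which a large tolerance selects a degenerate model. They and Fearnhead and Prangle (2012) correct the bias by adding noise to the data. Frazier et al. (2018) and Frazier, Robert and Rousseau (2020) characterize the limit of ABC for summary statistics of fixed dimension. The calculation in the previous paragraph is the familiar impropriety of absolute error as a scoring rule (Gneiting and Raftery, 2007). It has a counterpart in lossy compression, where optimal codewords for a binary source are less random than the source (Cover and Thomas, 2006, Chapter 10). These results do not cover high-dimensional dependent observations with a tolerance that is recalibrated on each one, and they do not sign the error in a structural parameter. We do both.

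**Overview of results.** Let $d$ be the number of ordered pairs. Our results on the posterior hold for large $d$, as the number of classrooms grows. They allow any selective sequential choice of tolerances with acceptance rates of at least $e^{-\epsilon d}$, for a small $\epsilon>0$.

Proposition 3.1 shows that, in regular models with a common near-best fit across classrooms, the posterior minimizes the expected distance between simulated and observed networks. Proposition 3.2 is our main result. Under the conditions in the abstract, it shows that the estimated meeting technology favors existing friends and fragile types by more than any prescribed amount. It allows an unbounded parameter space and arbitrary network externalities in the fitted utilities. Proposition 4.1 solves the Gaussian EP recursion itself in a one-parameter model, where its large-network limit does not depend on the true parameter. Proposition 4.2 shows how pooling repairs the fit.

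**Overview of the application.** APP find heterophily in meetings and a strong dependence of meetings on existing links, and they note that neither finding survives an alternative algorithm. These are the two signs that Proposition 3.2 predicts. Their fitted model also appears to have almost no friendships between boys and girls, which the proposition predicts as well. We present this as a comparison with their reported tables, and we do not re-estimate the model.

**Structure of the paper.** Section 2 describes the game and the estimator. Section 3 studies the limit of the posterior. Section 4 treats the Gaussian recursion and pooling. Section 5 returns to the application, and Section 6 concludes. Proofs are in the Appendix.

## 2 Setup

There are $N$ agents and a set $\mathcal M$ of $d=N(N-1)$ ordered pairs. A network is an element $g\in\{0,1\}^{\mathcal M}$. We write $g^k$ for $g$ with the status of pair $k$ reversed, and $|g-h|$ for the Hamming distance.

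In each round, pair $k$ meets with probability $\rho_k(g)>0$, and its link is then set to one with probability $F_k(g)\in(0,1)$. Let $q_k(g)$ be the resulting probability of moving from $g$ to $g^k$. These objects depend on the classroom's covariates and on a parameter $\beta\in\mathbb B$.

Classroom $c$ has covariates $X_c$, a baseline network $G_c^0$ and an observed follow-up network $G_c$. We treat the sequence $(X_c,G_c^0)$ as fixed. The simulator starts from $G_c^0$, plays $\tau$ rounds and returns $\tilde G_c$. The number $\tau$ is fixed, need not be the true number of rounds, and satisfies $\tau\le Td$ for a constant $T\ge1$.

We call $\beta$ **$\kappa$-bounded** if, in every classroom and for all $g$ and $k$,
$$q_k(g)\ge\kappa/d,\qquad \sum_l q_l(g)\le1-\kappa .$$
We call it **$\kappa$-regular** if, in addition,
$$q_k(g)\le\frac1{\kappa d},\qquad \sum_{l\ne k}|q_l(g)-q_l(g^k)|\le\frac1{\kappa d}.$$

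**Remark 2.1.** Take APP's specification with bounded covariates and coefficients, and divide the indirect and popularity payoffs by $N$. It is then $\kappa$-regular with $\kappa$ independent of $N$. Indeed, reversing one link changes one other marginal utility by $O(1)$, at most $2N$ others by $O(1/N)$, and the denominator of the meeting function by a factor $1+O(1/d)$.

**Assumption 2.1 (Data).** The $G_c$ are independent. For a constant $v$, every $c$, every $s\in\mathbb R$ and every function $f$ that is 1-Lipschitz in Hamming distance,
$$\mathbb E\exp\{s(f(G_c)-\mathbb Ef(G_c))\}\le\exp(s^2vd/2).$$

By Lemma A.1, this holds when independent classrooms play a $\kappa$-regular game for at most $Td$ rounds.

To compare networks, fix a partition $\mathcal P_c$ of $\mathcal M$, which may depend on $(X_c,G_c^0)$, and set
$$\Delta_c(h,g)=\sum_{A\in\mathcal P_c}\Big|\sum_{k\in A}(h_k-g_k)\Big|.$$
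The partition into singletons gives the Hamming distance. Thresholding it is equivalent to thresholding the Euclidean distance between adjacency matrices, and this is how we read APP's acceptance rule.

Write $\Delta_c$ for $\Delta_c(\tilde G_c,G_c)$. Given a tolerance $r_c\in\{0,1,\dots\}$ and a tie-breaking probability $\omega_c\in(0,1]$, the ABC likelihood of classroom $c$ is
$$\ell_c(\beta)=\mathbb P_\beta(\Delta_c<r_c\mid G_c)+\omega_c\,\mathbb P_\beta(\Delta_c=r_c\mid G_c).$$
With prior $\pi_0$, EP-ABC is designed to approximate the **target posterior**
$$\pi_C(d\beta)=\frac1{Z_C}\prod_{c=1}^C\ell_c(\beta)\,\pi_0(d\beta),$$
where $Z_C$ is the normalizing constant.

Classrooms are processed in order. At step $c$, parameters are drawn from a proposal $\mu_c$ on $\mathbb B$ that depends only on classrooms $1,\dots,c-1$. The pair $(r_c,\omega_c)$ may depend on classrooms $1,\dots,c$. The acceptance rate is $\alpha_c=\int\ell_c\,d\mu_c$. In a single pass of EP-ABC, $\mu_c$ is the Gaussian fitted at the previous step.

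**Assumption 2.2 (Tolerances).** For constants $\epsilon,\sigma>0$, almost surely:

(a) *Feasibility.* $\alpha_c\ge e^{-\epsilon d}$ for every $c$.

(b) *Selectivity.* $\limsup_C C^{-1}\log Z_C\le-\sigma$.

**Remark 2.2.** Suppose the acceptance rate is held at $\alpha\in(0,1)$. Then (a) holds for large $d$. With exact updating, $\mu_c=\pi_{c-1}$, we have $Z_C=\alpha^C$, so (b) holds. With any other proposal,
$$Z_c/Z_{c-1}\le\alpha+\|\mu_c-\pi_{c-1}\|_{\rm TV}.$$
Thus, for $\alpha=0.01$, (b) holds whenever the Gaussian approximation eventually stays within total variation distance $0.98$ of its target.

## 3 The limit of the posterior

### 3.1 Statement of the problem

We hold $N$ fixed but large and let $C\to\infty$. We say that a set $\mathbb B_1\subset\mathbb B$ is **eliminated** if
$$\limsup_{C\to\infty}C^{-1}\log\pi_C(\mathbb B_1)\le-\sigma/2\quad\text{almost surely.}$$
An exact Bayesian analysis of an identified finite-dimensional model would typically eliminate everything outside a neighborhood of the truth. We want to know which sets the target posterior eliminates.

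### 3.2 What the posterior minimizes

Define the risk and the excess risk in classroom $c$ by
$$L_c(\beta)=d^{-1}\mathbb E_\beta\Delta_c,\qquad \mathcal E_c(\beta)=L_c(\beta)-\inf_{\mathbb B}L_c,$$
where the expectation is over both the simulated and the observed network.

**Proposition 3.1.** *Fix $\kappa,T,v,\sigma$ and $\zeta>0$. There are $\zeta'\in(0,\zeta/4]$, $\epsilon>0$ and $N_0$, depending only on these constants, such that the following holds for $N\ge N_0$. Suppose that every $\beta\in\mathbb B$ is $\kappa$-regular, that $d/T\le\tau\le Td$, and that Assumptions 2.1 and 2.2 hold. If*
$$\pi_0\{\beta:\sup_c\mathcal E_c(\beta)\le\zeta'\}>0,$$
*then $\{\beta:\inf_c\mathcal E_c(\beta)\ge\zeta\}$ is eliminated.*

*Proof.* See Appendix A.2.

The condition on the prior asks for parameters that are nearly best in all classrooms at once. It is automatic if the classrooms share a continuous risk function and the prior has full support.

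For the Hamming distance, let $p_{ck}(\beta)$ and $p^0_{ck}$ be the simulated and true probabilities of link $k$. Then
$$L_c(\beta)=\frac1d\sum_k\big(p_{ck}(\beta)-p^0_{ck}\big)^2+\frac1d\sum_kp_{ck}(\beta)\big(1-p_{ck}(\beta)\big)+\text{constant}.\tag{1}$$
The criterion is least squares plus a penalty, with unit weight, on the model's own randomness. Even in a correctly specified model, the truth is a critical point of (1) only if it is a critical point of the penalty.

### 3.3 Spurious heterophily and state dependence

We now sign the error. Let each pair have a vector of traits $W_k$, such as distances in gender or age, taking values in a fixed finite set $\mathcal W$ of **types**. The fitted model is
$$\rho_k(g)\propto\exp\{\gamma'W_k+\delta g_k+\phi_k(g)\},\qquad F_k(g)=\Lambda\big(u_0+u'W_k+\chi_k(g)\big),\tag{2}$$
where $\Lambda$ is the logistic distribution function. The functions $\phi$ and $\chi$ may depend in any way on the covariates, the network and the remaining parameters. In APP, $\phi$ contains the class-list instrument, and $\chi$ contains the reciprocity, indirect and popularity payoffs. We write $\|\cdot\|$ for the supremum over classrooms, pairs and networks.

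**Assumption 3.1 (Prior).** For every nonempty open set $O$,
$$\pi_0\{(\gamma,\delta,u_0,u)\in O,\ \|\phi\|\le1,\ \|\chi\|\le1\}>0.$$

With bounded covariates, APP's Gaussian prior satisfies this for each $N$. No rescaling of the externalities is needed.

**Assumption 3.2 (Durable and fragile friendships).** The set $\mathcal W$ is the union of two nonempty sets, the *durable* types $\mathcal W_D$ and the *fragile* types $\mathcal W_F$, which are strictly separated by a hyperplane. Let $m_c$ be the network consisting of the durable baseline links, and let $n_c$ be the number of fragile baseline links. For a constant $\nu>0$ and every $c$:

(a) $\mathbb P(G_{ck}\ne m_{ck})\le1/2-\nu$ for every pair $k$;

(b) every type has at least $\nu d$ baseline links;

(c) $\tau\ge n_c+\nu d$.

Part (a) says that durable friendships usually survive, fragile ones usually dissolve, and non-friends usually remain so. Part (c) gives the simulator enough rounds to visit each fragile link. The assumption concerns only link probabilities and counts. In particular, it does not say why some friendships are fragile.

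**Proposition 3.2.** *Fix $K\ge1$, $\kappa>0$ and $\zeta>0$. There are $\epsilon>0$ and $N_0$, depending only on these constants and on $T,v,\sigma,\nu,\mathcal W_D,\mathcal W_F$, such that the following holds for $N\ge N_0$. Under the Hamming distance and Assumptions 2.1, 2.2, 3.1 and 3.2, both of these sets are eliminated:*

*(a) the set of $\beta$ with $\|\phi\|\le K$ that violate at least one of the inequalities*
$$\delta>K,\qquad \gamma'(w-w')>K\quad(w\in\mathcal W_F,\ w'\in\mathcal W_D);$$

*(b) the set of $\kappa$-regular $\beta$ with $\mathbb E_\beta|\tilde G_c-m_c|\ge\zeta d$ for every $c$.*

*Proof.* See Appendix A.3.

The true meeting parameters do not appear in the conclusion. If $W_k$ indicates a pair of different genders and such friendships are fragile, part (a) reads $\gamma>K$ and $\delta>K$. The posterior then reports that boys and girls seek each other out, and that friends meet far more often than non-friends. With several traits, the estimated $\gamma$ acts as a classifier that separates fragile from durable friendships. The bound on $\phi$ is there because other terms of the meeting function could take over these roles. Part (b) says that a regular model survives only if, in some classroom, it keeps nearly all durable links, drops nearly all fragile ones and forms almost no new ones.

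**Example 3.1.** Take two genders of equal size, $\tau=d$ and no externalities. Let the true meeting parameters be $\gamma=-\log(11/9)$ and $\delta=0$. Upon meeting, let a link be chosen with probability $0.3$ within a gender and $0.05$ across genders. Let the baselines have these same link frequencies.

For large $N$, a same-gender pair meets $1.1$ times on average and a mixed pair $0.9$ times. A same-gender link dissolves with probability close to $0.7(1-e^{-1.1})\approx0.467$. A mixed link survives with probability close to $e^{-0.9}+0.05(1-e^{-0.9})\approx0.436$. New links form with probabilities close to $0.20$ and $0.03$. Assumptions 2.1 and 3.2 therefore hold, with $\nu=0.02$.

Here the model is correctly specified, and meetings are homophilous and independent of existing links. Yet, when (2) is fitted with $\phi=0$ to sufficiently large classrooms, the posterior probability of $\{\gamma>K,\ \delta>K\}$ tends to one.

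**Remark 3.1 (The exponential scale is the right one).** Setting $r_c=0$ gives the exact posterior. By Lemma A.2, a $\kappa$-bounded parameter reproduces any reachable network with probability at least $\kappa^\tau e^{-d}=e^{-O(d)}$. So an acceptance rate exponentially small in $d$ suffices for exact inference. Proposition 3.2 shows that, with the Hamming distance and selective tolerances, one is also necessary.

## 4 Estimation

### 4.1 The Gaussian recursion

The previous results concern the target of EP-ABC. One might hope that the Gaussian approximation offsets the bias. In the simplest model, we can solve the recursion and see that it does not.

Let meetings be uniform, and let $F_k=\Lambda(\beta)$ with $\beta\in\mathbb R$. Start from the prior $\mathcal N(M_0,S_0^2)$. At each classroom, accept a fraction $\alpha\in(0,1)$ of the draws by Hamming distance, and pass on the Gaussian $\mathcal N(M_c,S_c^2)$ with the exact mean and variance of the accepted parameters. Let $-A_\alpha$ and $B_\alpha$ be the mean and standard deviation of a standard normal variable conditioned to lie below its $\alpha$-quantile.

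**Proposition 4.1.** *Suppose that Assumption 2.1 holds, that $d/T\le\tau\le Td$, and that $d^{-1}\sum_k\mathbb EG_{ck}\le1/2-\nu$ for every $c$ and a constant $\nu>0$. For fixed $C$, as $N\to\infty$,*
$$M_C\overset{p}{\to}M_0-S_0A_\alpha\frac{1-B_\alpha^C}{1-B_\alpha},\qquad S_C\overset{p}{\to}S_0B_\alpha^C .$$

*Proof.* See Appendix A.4.

For $\alpha=0.01$, we have $A_\alpha\approx2.67$ and $B_\alpha\approx0.31$. With a $\mathcal N(0,4)$ prior, the limiting recursion settles near $-7.7$ with a vanishing standard deviation. It does so whether the true density is $0.05$ or $0.45$. In effect, the algorithm runs the cross-entropy optimization method (Rubinstein and Kroese, 2004) on the risk (1), so a stable output is no evidence of a correct one.

### 4.2 Pooling pairs

The penalty in (1) arises because absolute values are taken before links are added up. Reversing the order removes it. Define the error in cell-level link frequencies by
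$$D_c(\beta)=\frac1d\sum_{A\in\mathcal P_c}\Big|\sum_{k\in A}\big(p_{ck}(\beta)-p^0_{ck}\big)\Big|.$$

**Proposition 4.2.** *Fix $\kappa,T,v,\sigma$ and $\zeta>0$. There are $\xi,\epsilon>0$ and $N_0$ such that the following holds for $N\ge N_0$. Suppose that every $\beta\in\mathbb B$ is $\kappa$-regular, that $d/T\le\tau\le Td$, and that Assumptions 2.1 and 2.2 hold. Suppose also that each $\mathcal P_c$ has at most $\xi d$ cells, and that $\pi_0\{\sup_cD_c\le x\}>0$ for every $x>0$. Then $\{\beta:\inf_cD_c(\beta)\ge\zeta\}$ is eliminated.*

*Proof.* See Appendix A.5.

The condition on the prior holds in the model of Remark 2.1 if it is correctly specified and the truth lies in the support of the prior. Cells can be formed from baseline status, traits and bins of the instrument. Matching statistics of network change is an old idea (Snijders, 2001). The proposition shows that very little pooling is needed: the number of cells can be proportional to $d$, and the acceptance rate can remain at 1%. Whether the chosen cell frequencies determine $\beta$ is a separate question of identification.

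## 5 Application

Table 1 collects figures from APP's main text and supplement. Their main estimator compares whole networks. Their alternative replaces each network with estimated summary statistics.

**Table 1: Estimates reported by APP**

| | Data | Whole network | Whole network, $\tau$ doubled | Summary statistics |
|---|---|---|---|---|
| Meetings: distance in gender | | 1.16 | 1.08 | −0.16 |
| Meetings: existing link | | 1.99 | 4.85 | −0.03 |
| Follow-up density | 0.179 | 0.084 | 0.071 | 0.131 |
| Regression coefficient on distance in gender | −0.186 | −0.158 | −0.140 | −0.172 |
| Implied density among mixed pairs | 0.086 | 0.005 | 0.001 | 0.045 |

*Note:* The last row is our approximation, equal to the third row plus 0.498 times the fourth. It uses the share of same-gender pairs and treats distance in gender as uncorrelated with the other regressors.

The two whole-network columns display the patterns of Proposition 3.2. Both meeting coefficients are large and positive, with 95% credible intervals that exclude zero. The fitted model has less than half the observed density, and friendships between boys and girls nearly disappear. With summary statistics, both meeting coefficients are indistinguishable from zero.

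This agreement is suggestive and does not amount to a proof about these data. APP's classrooms have a median of ten students, and our constants are far too crude for that size. Some of their traits are continuous, and Assumption 3.2 cannot be checked from their tables. Our results also do not explain the smaller shortfall in density under summary statistics. Finally, APP report that their main counterfactual conclusions are similar under both algorithms. Our analysis bears on the estimated meeting technology, and it gives a reason to doubt the whole-network estimates of it.

## 6 Conclusion

Comparing whole networks retains all the information in the likelihood only at acceptance rates that are exponentially small in the number of pairs. At feasible rates, and under the conditions above, the posterior instead selects the model that mispredicts the fewest links. In a model of meetings and choices, this error has an economic appearance: a high rate of dissolution is read as a high rate of meeting. A comparison of fitted and observed transition frequencies can reveal the problem, and pooling pairs addresses it without additional simulations.

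We leave open the behavior of the Gaussian recursion in the full model, and the size of the bias in classrooms of realistic size.

## A Proofs of the main results

We write $\tilde G^t$ for the simulated network after $t$ rounds. Unless conditioning is shown, $\mathbb P_\beta$ is the joint law of the independent networks $\tilde G_c$ and $G_c$. "For large $d$" always refers to a threshold that depends only on the constants in the statement being proved.

We use the Azuma–Hoeffding inequality in the following form. If $Y_1,\dots,Y_\tau\in[0,B]$ are adapted and their conditional means sum to at most $A$, then
$$\mathbb P\Big(\sum_tY_t\ge A+y\Big)\le\exp\{-2y^2/(\tau B^2)\}.\tag{3}$$

### A.1 Auxiliary lemmas

The first lemma is a standard coupling argument (see, e.g., Ollivier, 2009).

**Lemma A.1.** *If $\beta$ is $\kappa$-regular and $t\le Td$, then $\tilde G^t$ satisfies the inequality in Assumption 2.1 with $v=Te^{8T/\kappa}$.*

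*Proof.* Consider one round started from $g$ and from $g^k$. The laws of the move (reverse a given pair, or stay) differ in total variation by at most $\sum_l|q_l(g)-q_l(g^k)|\le2/(\kappa d)$. Couple the moves optimally. The distance remains one if they agree and is at most three otherwise.

Hence the transition operator $\Pi$ multiplies Lipschitz constants by at most $1+4/(\kappa d)$. For $f$ 1-Lipschitz and $n\le t$, the function $\Pi^nf$ is therefore $e^{4T/\kappa}$-Lipschitz. Each increment of the martingale $(\Pi^{t-n}f)(\tilde G^n)$ has conditional range at most $2e^{4T/\kappa}$. Hoeffding's lemma gives the claim. ∎

**Lemma A.2.** *Let $\beta$ be $\kappa$-bounded, fix a network $g$, and start the game at a network $h$ with $\Delta_c(h,g)=x$. For $1\le j\le d$, the distance to $g$ after $j$ rounds equals $(x-j)_+$ with probability at least $(\kappa j/(ed))^j$. Moreover, every network within Hamming distance $\tau$ of $G_c^0$ is returned by the simulator with probability at least $\kappa^\tau e^{-d}$.*

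*Proof.* Suppose the current distance is $y>0$. A cell with an excess of $z$ links contains at least $z$ links, and a cell with a deficit of $z$ contains at least $z$ non-links. So there are at least $y$ pairs whose reversal lowers the distance by one, and one of them is reversed with probability at least $\kappa y/d$. At distance zero, the network stays put with probability at least $\kappa$.

Multiplying these bounds gives at least $\kappa^jj!/d^j\ge(\kappa j/(ed))^j$, whether $x\ge j$ or $x<j$. For the Hamming distance and $x\le\tau$, the same argument over $\tau$ rounds gives $\kappa^\tau x!/d^x\ge\kappa^\tau e^{-d}$. ∎

The next lemma handles the adaptive tolerances. The idea is that a tight tolerance may hurt a good parameter, but it hurts a bad one more than twice as much on the logarithmic scale.

**Lemma A.3.** *Fix $\kappa,T,\sigma$ and $0<b'\le b$. The following holds for large $d$. Let the $G_c$ be independent, and let Assumption 2.2 hold with $\epsilon=b'/4$. Let $\mathbb B_0$ be a set of $\kappa$-bounded parameters with $\pi_0(\mathbb B_0)>0$. Suppose that, for each $c$, there are functions $s_c,t_c$ of $G_c$ such that:*

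*(C1) $\mathbb P_\beta(\Delta_c<s_c)\le e^{-b'd}$ for every $\beta\in\mathbb B$;*

*(C2) $\mathbb P_\beta(\Delta_c\le t_c)\le e^{-4bd}$ for every $\beta\in\mathbb B_1$;*

*(C3) $\mathbb P_\beta(\Delta_c>t_c)\le e^{-b'd}$ for every $\beta\in\mathbb B_0$;*

*(C4) for every $\beta\in\mathbb B_0$, the inequality $\mathbb P_\beta(\Delta_c\le s_c\mid G_c)\ge e^{-bd}$ fails with probability at most $e^{-b'd}$.*

*Then $\mathbb B_1$ is eliminated.*

*Proof.* Let $a=e^{-b'd/4}$, $I_c=\mathbf 1\{r_c\le t_c\}$ and $J_C=\sum_{c\le C}I_c$.

*Step 1: an upper bound on $\mathbb B_1$.* For every $\beta$,
$$e^{3bdI_c}\ell_c(\beta)\le1+e^{3bd}\,\mathbb P_\beta(\Delta_c\le t_c\mid G_c).$$
The right-hand sides are independent across $c$. By (C2), the variable
$$Y_C=e^{3bdJ_C}\int_{\mathbb B_1}\prod_{c\le C}\ell_c\,d\pi_0$$
has expectation at most $(1+e^{-bd})^C$. Markov's inequality and the Borel–Cantelli lemma give $\limsup_C C^{-1}\log Y_C\le e^{-bd}$ almost surely.

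*Step 2: feasible tolerances are rarely very small.* Put $r_c^-=r_c$ if $\omega_c\ge a/2$, and $r_c^-=r_c-1$ otherwise. In both cases, using $\alpha_c\ge a$,
$$\ell_c(\beta)\ge\frac a2\,\mathbb P_\beta(\Delta_c\le r_c^-\mid G_c),\qquad\int\mathbb P_\beta(\Delta_c\le r_c^-\mid G_c)\,d\mu_c\ge\frac a2.\tag{4}$$
The second inequality shows that some network within $\tau$ moves of $G_c^0$ has $\Delta_c\le r_c^-$. By the first inequality and Lemma A.2, $\ell_c\ge e^{-d^2}$ on $\mathbb B_0$ for large $d$.

If $r_c^-<s_c$, then (4) gives $\int\mathbb P_\beta(\Delta_c<s_c\mid G_c)\,d\mu_c\ge a/2$. Since $\mu_c$ is independent of $G_c$, (C1) and Markov's inequality bound the probability of this event, given the earlier classrooms, by $2e^{-3b'd/4}$.

*Step 3: a lower bound on $Z_C$.* For $\beta\in\mathbb B_0$, let $z_c(\beta)=\mathbb P_\beta(\Delta_c>t_c\mid G_c)$. Let $E_c(\beta)$ be the event that $z_c>1/2$, or $r_c^-<s_c$, or the inequality in (C4) fails. By (C3), Step 2 and (C4), its probability given the earlier classrooms is at most $5e^{-3b'd/4}$.

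Outside $E_c(\beta)$ there are two cases. If $I_c=0$, then $\ell_c\ge1-z_c\ge e^{-2z_c}$. If $I_c=1$, then (4) gives $\ell_c\ge(a/2)e^{-bd}\ge e^{-3bd/2}$ for large $d$. Therefore, in all cases,
$$-\log\ell_c(\beta)\le\tfrac32bd\,I_c+2z_c(\beta)+d^2\mathbf 1_{E_c(\beta)}.$$
Let $R_c$ be the average of the last two terms under $\pi_0(\cdot\mid\mathbb B_0)$. The $R_c$ are uniformly bounded, with conditional means at most $7d^2e^{-3b'd/4}$. By the strong law for bounded martingale differences, $\limsup_CC^{-1}\sum_{c\le C}R_c$ obeys the same bound. Jensen's inequality gives
$$\log Z_C\ge\log\pi_0(\mathbb B_0)-\tfrac32bd\,J_C-\sum_{c\le C}R_c .$$

*Step 4: conclusion.* Apply this bound to the denominator in
$$\pi_C(\mathbb B_1)=Z_C\,\frac{Y_Ce^{-3bdJ_C}}{Z_C^2}\le\frac{Z_C\,Y_C}{\pi_0(\mathbb B_0)^2}\exp\Big(2\sum_{c\le C}R_c\Big).$$
The terms in $J_C$ have cancelled. Hence
$$\limsup_CC^{-1}\log\pi_C(\mathbb B_1)\le-\sigma+e^{-bd}+14d^2e^{-3b'd/4},$$
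which is at most $-\sigma/2$ for large $d$. ∎

### A.2 Proof of Proposition 3.1

Increase $v$ so that it also covers Lemma A.1. The function $\Delta_c$ is 1-Lipschitz in each argument. Conditioning on one network at a time shows that $\Delta_c(\tilde G^t,G_c)$ is sub-Gaussian with variance proxy $2vd$, for every $t\le\tau$. So a deviation of $xd$ from its mean, in either given direction, has probability at most $e^{-x^2d/(4v)}$.

Let $L_c^*=\inf_{\mathbb B}L_c$, $b=\zeta^2/(80v)$ and $j=\lceil3\zeta'd/\kappa\rceil$. Choose $\zeta'\le\zeta/4$ so small that, for large $d$,
$$j\le\min(\tau,d),\qquad(\kappa j/(ed))^j\ge2e^{-bd}.$$
This is possible because $y\log y\to0$ as $y\to0$. Set
$$b'=\min\{b,\zeta'^2/(8v)\},\qquad s_c=d(L_c^*-\zeta')_+,\qquad t_c=d(L_c^*+\zeta/2).$$
Take $\mathbb B_0=\{\sup_c\mathcal E_c\le\zeta'\}$ and $\mathbb B_1=\{\inf_c\mathcal E_c\ge\zeta\}$. Conditions (C1)–(C3) follow directly from the deviation bound.

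For (C4), let $\beta\in\mathbb B_0$ and $H=\tilde G^{\tau-j}$. Each round changes the network with probability at most $1-\kappa$, so
$$\mathbb E_\beta\Delta_c(H,G_c)\le d(L_c^*+\zeta')+(1-\kappa)j\le d(L_c^*-2\zeta')+j .$$
Apply the deviation bound and Markov's inequality. Outside a set of values of $G_c$ of probability at most $2e^{-\zeta'^2d/(4v)}\le e^{-b'd}$, we have $\Delta_c(H,G_c)\le d(L_c^*-\zeta')+j$ with conditional probability at least $1/2$. Lemma A.2, applied to the last $j$ rounds, then gives (C4). The result follows from Lemma A.3. ∎

### A.3 Proof of Proposition 3.2

We drop the subscript $c$. The *weight* of a pair is the exponential in (2). Let $\mathbb B_1$ be the union of the sets in (a) and (b).

**Step 1: parameters in $\mathbb B_1$ stay away from $m$.** We show that there are $x_0\in(0,\nu/4]$ and $b_0>0$ such that, for large $d$,
$$\mathbb P_\beta(|\tilde G-m|\le x_0d)\le e^{-b_0d}\qquad(\beta\in\mathbb B_1).\tag{5}$$
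For the set in (b), this follows from Lemma A.1 with any $x_0\le\zeta/2$. It remains to treat the set in (a), after which we take the smaller constants.

Choose $K'\ge K$ with $4e^{2K-K'}/\nu\le\nu/(4T)$, and put
$$K_1=4e^{K'+2K}/\nu,\qquad x_0=\nu e^{-2K_1T-2}.$$
Given a fragile type $w$, call a round *slow* if, at its start, each link of type $w$ has meeting probability at most $K_1/d$. We first choose $w$ so that, except with exponentially small probability, $|\tilde G-m|\le x_0d$ implies that all rounds are slow.

*Case $\delta\le K'$.* Take any fragile $w$. There are at least $\nu d$ pairs of type $w$. Each of them, linked or not, has weight at least $e^{-K'-2K}$ times that of any link of type $w$. So every round is slow.

*Case $\delta>K'$.* Since $\beta$ is in the set in (a), there are a fragile $w$ and a durable $w'$ with $\gamma'(w-w')\le K$. Let $U$ be the current number of links of type $w'$. Whenever $U\ge\nu d/4$, comparing weights with these links shows two things:

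- each link of type $w$ meets with probability at most $4e^{3K}/(\nu d)$, so the round is slow;
- $U$ increases with probability at most $4e^{2K-\delta}/\nu\le\nu/(4T)$.

If $|\tilde G-m|\le x_0d$, the final value of $U$ is at least $3\nu d/4$. If some round was also not slow, then $U$ must have increased at least $\nu d/2-1$ times from levels at or above $\nu d/4$. The conditional probabilities of such increases sum to at most $\nu d/4$. By (3), this event has probability at most $\exp\{-2(\nu d/4-1)^2/(Td)\}$.

In either case, let $V_t$ count the baseline links of type $w$ that have not met in the first $t$ rounds. Then $V_0\ge\nu d$ and $|\tilde G-m|\ge V_\tau$. Stop the process just before the first round that is not slow, or as soon as $V_t\le x_0d$.

Before stopping, $V$ falls by one with probability at most $K_1V/d$ in each round. When it does, $\log V$ falls by at most $2/V\le2/(x_0d)$, for large $d$. The conditional mean decrements of $\log V$ thus sum to at most $2K_1T$. Reaching $x_0d$ requires a total decrement of at least $2K_1T+2$. By (3), this has probability at most $e^{-2x_0^2d/T}$, which proves (5).

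**Step 2: distance from $m$ is penalized.** For a fixed network $h$,
$$|h-G|-|m-G|=\sum_{k:\,h_k\ne m_k}\big(1-2\cdot\mathbf 1\{G_k\ne m_k\}\big).$$
This is 2-Lipschitz in $G$, and its mean is at least $2\nu|h-m|$ by Assumption 3.2(a). Assumption 2.1 gives, for $y>0$,
$$\mathbb P\big(|h-G|-|m-G|\le2\nu|h-m|-yd\big)\le e^{-y^2d/(8v)}.\tag{6}$$
Set
$$t=|m-G|+\nu x_0d,\qquad b=\tfrac15\min\{b_0,\ \nu^2x_0^2/(8v)\}.$$
Condition on $\tilde G$, and combine (5) with (6) for $y=\nu x_0$. This gives $\mathbb P_\beta(\Delta\le t)\le2e^{-5bd}$ on $\mathbb B_1$, which implies (C2) for large $d$.

**Step 3: parameters that nearly reproduce $m$.** Choose $(\theta_0,\theta)$ such that $\theta'w-\theta_0\ge1$ on $\mathcal W_F$ and $\theta'w-\theta_0\le-1$ on $\mathcal W_D$. Let $R=\max_w|\theta'w-\theta_0|$. For a large constant $\lambda$, let $\mathbb B_0$ consist of the parameters with $\|\phi\|\le1$, $\|\chi\|\le1$, and $(\gamma,\delta,u_0,u)$ in a small neighborhood of
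$$\gamma=(\lambda+2)\theta,\qquad\delta=2R(\lambda+2)+\lambda+3,\qquad(u_0,u)=(\lambda+2)(\theta_0,-\theta).$$
By Assumption 3.1, $\pi_0(\mathbb B_0)>0$. Every $\beta\in\mathbb B_0$ is $\kappa_0$-bounded, with $\kappa_0$ depending only on $\lambda$ and the types. It also has the following properties at every network:

- a fragile link has at least $e^\lambda$ times the weight of any durable link;
- any link has at least $e^\lambda$ times the weight of any non-link;
- $F_k\le e^{-\lambda}$ for fragile pairs, and $1-F_k\le e^{-\lambda}$ for durable pairs.

Put $\eta=3e^{-\lambda}/\nu$. These properties imply:

(i) if $n\ge1$ fragile links are present, one of them is cut with probability at least $(1-e^{-\lambda})(1+e^{-\lambda}d/n)^{-1}$;

(ii) if at least $\nu d/2$ links are present, the probability that a non-link meets or a durable link is cut is at most $\eta$.

*Hitting $m$ exactly.* Consider the histories that cut the $n_c$ fragile links in the first $n_c$ rounds and then stay at $m$. Suppose $\eta\le1/2$, and use $\log(1+y)\le\sqrt y$. For $n_c\le t'\le\tau$, (i) and (ii) give
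$$\mathbb P_\beta(\tilde G^{t'}=m)\ge(1-\eta)^{Td}\prod_{n=1}^d\Big(1+\frac{e^{-\lambda}d}n\Big)^{-1}\ge\exp\{-d(2\eta T+2e^{-\lambda/2})\}.\tag{7}$$

*Ending close to $m$.* Let $x=\nu x_0/2\le\nu/4$. Call a round a *mistake* if a non-link meets, or a durable link is cut, or at least $xd$ fragile links are present and none is cut. While fewer than $xd$ mistakes have occurred, at least $\nu d/2$ durable links are present. A mistake then has conditional probability at most $\eta+e^{-\lambda}+e^{-\lambda}/x$.

Now fix $\lambda$ so large that this bound is at most $x/(2T)$, that $\eta\le1/2$, and that the right-hand side of (7) is at least $e^{-bd/2}$. By (3), there are fewer than $xd$ mistakes except with probability $e^{-x^2d/(2T)}$.

Suppose there are fewer than $xd$ mistakes. If at least $xd$ fragile links were present at the start of every round, more than $\tau-xd$ would be cut. But fewer than $n_c+xd$ are ever available, and this contradicts Assumption 3.2(c). So at some time fewer than $xd$ fragile links are present. Every later creation of a fragile link, and every change to a durable pair at any time, requires its own mistake. Hence $|\tilde G-m|\le2xd=\nu x_0d$, and the triangle inequality gives $\Delta\le t$. We have shown that
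$$\mathbb P_\beta(\Delta>t)\le e^{-x^2d/(2T)}\qquad(\beta\in\mathbb B_0).\tag{8}$$

**Step 4: conclusion.** Choose $y\in(0,\nu)$ so small that, for large $d$, $j=\lceil yd\rceil$ satisfies $j\le\nu d$ and $(\kappa_0j/(ed))^j\ge e^{-bd/2}$. Put
$$s=(|m-G|-j)_+,\qquad b'=\min\{b,\ x^2/(2T),\ y^2/(8v)\}.$$
Condition (C1) follows from (6) by conditioning on $\tilde G$, with no restriction on $\beta$. Condition (C2) was shown in Step 2, and (C3) is (8).

For (C4), note that $\tau-j\ge n_c$. By (7), the simulator is at $m$ after $\tau-j$ rounds with probability at least $e^{-bd/2}$. By Lemma A.2, it then ends at distance $s$ from $G$ with probability at least $e^{-bd/2}$. This holds for every $G$. Lemma A.3 completes the proof. ∎

### A.4 Proof of Proposition 4.1

Let $\varrho=1-(1-1/d)^\tau\ge1-e^{-1/T}$ be the probability that a given pair meets. Then $p_{ck}(\beta)=(1-\varrho)G^0_{ck}+\varrho\Lambda(\beta)$, and so
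$$d^{-1}\mathbb E_\beta[\Delta_c\mid G_c]=a_N+b_N\Lambda(\beta),\qquad b_N=\varrho\Big(1-\frac2d\sum_kG_{ck}\Big),$$
where $a_N$ does not depend on $\beta$. By Assumption 2.1, $b_N\ge\nu(1-e^{-1/T})$ with probability tending to one.

The pairs drawn and the choices made are independent across rounds, and altering one round changes at most two final links. By the Efron–Stein inequality, $\operatorname{Var}_\beta(\Delta_c\mid G_c)\le2\tau$ for every $\beta$. Hence $(\Delta_c/d-a_N)/b_N-\Lambda(\beta)\to0$ in probability, uniformly in $\beta$.

Suppose by induction that $(M_{c-1},S_{c-1})$ converges in probability to a constant limit with positive second coordinate. The acceptance rule selects the lowest fraction $\alpha$ of the values of $(\Delta_c/d-a_N)/b_N$. The function $\Lambda$ is strictly increasing, and the limiting proposal is continuous. So, with probability tending to one, the rule agrees with accepting $\beta$ when it lies below the $\alpha$-quantile of the proposal.

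The proposals have fourth moments that are bounded in probability. By the Cauchy–Schwarz inequality, the first two accepted moments therefore converge to those of the truncated Gaussian. Thus
$$M_c=M_{c-1}-A_\alpha S_{c-1}+o_p(1),\qquad S_c=B_\alpha S_{c-1}+o_p(1).$$
Iterating gives the result. ∎

### A.5 Proof of Proposition 4.2

Increase $v$ as in Appendix A.2. Let $Y_A$ be $\sum_{k\in A}(\tilde G_{ck}-G_{ck})$ minus its mean. The sum $\sum_A|Y_A|$ is the maximum of the $2^{|\mathcal P_c|}$ signed sums $\sum_A\pm Y_A$. Each of these is centered and sub-Gaussian with variance proxy $2vd$. The maximal inequality for sub-Gaussian variables gives $\mathbb E\sum_A|Y_A|\le2d\sqrt{v\xi}$. By Jensen's inequality and the triangle inequality,
$$D_c(\beta)\le L_c(\beta)\le D_c(\beta)+2\sqrt{v\xi}.$$

Take $\zeta'$, $\epsilon$ and $N_0$ from Proposition 3.1 with $\zeta/2$ in place of $\zeta$, and choose $\xi$ so that $2\sqrt{v\xi}\le\zeta'/2$. The set $\{\sup_cD_c\le\zeta'/2\}$ has positive prior mass, and on it $\mathcal E_c\le L_c\le\zeta'$ for every $c$. In particular, $\inf_{\mathbb B}L_c\le\zeta'$. If $\inf_cD_c(\beta)\ge\zeta$, then $\mathcal E_c(\beta)\ge\zeta-\zeta'\ge\zeta/2$ for every $c$. Proposition 3.1 shows that this set is eliminated. ∎
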